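\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}

\title{Cross-Fitted BOLT: Block-Orthonormal Trace Estimation\\
with Optimal Variance in the Presence of Outlying Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized estimators of $\tr f(A)$ are usually suited either to flat spectra or to
spectra with a few dominant eigenvalues. The BOLT estimator of Yeon, Ghosal, and
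Anitescu is of the first kind: with $b$ orthonormal probes, its variance is an explicit
constant $\kappa_{n,b}$ times the sum of squared deviations of the eigenvalues of
$f(A)$ from their mean. We propose Cross-Fitted BOLT, an unbiased estimator computed
from the same $b$ non-adaptive products. For every $r\le b/48$ at once, it satisfies
BOLT's variance formula with any $r$ eigenvalues deleted, up to a factor
$1+O((r+1)/b)$. Its variance never exceeds that of BOLT by more than a factor $1+27/b$,
it attains the rate of Hutch++, and it is exact on low-rank perturbations of a multiple
of the identity. A sub-Gaussian deviation bound holds on the same scale. We also prove
that every algorithm making $b$ products, even an adaptive and biased one, loses a
factor of at least $1+r/b$. Both the leading constant and the order of the second-order
term are therefore optimal.
\end{abstract}

\section{Introduction}

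Log-determinants, divergences between Gaussian models, and many other quantities in
scientific computing are traces of a matrix $F=f(A)$ that is available only through
matrix--vector products (mat--vecs). The standard approach averages random quadratic
forms~\cite{girard,hutchinson} and evaluates them by Lanczos quadrature~\cite{ubaru}.

There are two main ways to reduce the variance of this average. The first is to
orthonormalize the probes. For a Haar-distributed $V\in\R^{n\times b}$ with orthonormal
columns, the main theorem of Yeon, Ghosal, and Anitescu~\cite[Theorem~2.1]{bolt} states
that the BOLT estimator $X(V)=\frac nb\tr(V^TFV)$ is unbiased, obeys Hoeffding's
inequality, and has variance
\begin{equation}\label{eq:bolt}
\Var[X(V)]=\kappa_{n,b}\,\Bigl\|F-\frac{\tr F}{n}I\Bigr\|_F^2,
\qquad
\kappa_{n,b}:=\frac{2n(n-b)}{b(n+2)(n-1)} .
\end{equation}
This variance is unaffected by shifts $F\mapsto F+cI$ and vanishes at $b=n$, but a single
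large eigenvalue can dominate it. The second way is deflation, as in
Hutch++~\cite{hutchpp}. Deflation removes large eigenvalues, but it spends products that
are wasted when the spectrum is flat. Accordingly, the comparison in~\cite{bolt} favors
BOLT on some spectra and Hutch++ on others.

Many matrices combine the two features. A smooth kernel matrix with a nugget term, for
example, has a tight cluster of eigenvalues at a nonzero level and a few eigenvalues far
from it. The natural measure of difficulty is then the \emph{trimmed spread}
\begin{equation}\label{eq:tau}
\tau_r(F)^2:=\min_{c\in\R,\ \rank L\le r}\|F-cI-L\|_F^2
=\min_{|J|=n-r}\Bigl[\sum_{i\in J}f(\lambda_i)^2
-\frac1{n-r}\Bigl(\sum_{i\in J}f(\lambda_i)\Bigr)^2\Bigr],
\end{equation}
where the $\lambda_i$ are the eigenvalues of $A$ and the equality is the Eckart--Young
theorem. Formula~\eqref{eq:bolt} reads $\Var[X(V)]=\kappa_{n,b}\tau_0(F)^2$. We show that
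$\tau_0$ can be replaced by $\tau_r$ with the same leading constant and no further
products. The information needed is in the part of $FV$ orthogonal to $V$, which BOLT
discards.

\medskip\noindent
The contributions of this paper are the following.

(1) We construct \emph{Cross-Fitted BOLT} (Algorithm~\ref{alg}), an unbiased estimator
with variance at most $(1+O((r+1)/b))\,\kappa_{n,b}\,\tau_r(F)^2$ for all $r\le b/48$
(Theorem~\ref{thm:main}). It needs no knowledge of $r$ or of the shift, and no
definiteness of $F$. The constants in the variance bound are explicit.

(2) We replace the Hoeffding bound of~\cite{bolt}, which depends on the range of
$X(V)$, by a sub-Gaussian bound on the scale $\sqrt{\kappa_{n,b}}\,\tau_r(F)$. It holds
for failure probabilities down to $e^{-b/96}$.

(3) We show how to apply the correction within a block Lanczos run, with no additional
products with $A$ and no change in the bias (Corollary~\ref{cor}).

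(4) We prove a matching lower bound for all adaptive algorithms
(Theorem~\ref{thm:lower}). For $1\le r\le b/48$, the minimax ratio of mean squared error
to $\tau_r(F)^2$ is $(1+\Theta(r/b))\,\kappa_{n,b}$.

\subsection{Related Works and Connections}

\paragraph{Trace Estimation.}
Let $F_r$ be a best rank-$r$ approximation of $F$. With a Gaussian sketch of width $s$
and $b-2s$ Gaussian probes, Hutch++ has variance at most
$\frac{2}{b-2s}\bigl(1+\frac{r}{s-r-1}\bigr)\|F-F_r\|_F^2$, by
\cite{hutchpp} and \cite[Theorem~10.5]{hmt}. The best choice of $s$ leaves a relative
excess of order $\sqrt{r/b}$; see Table~\ref{tab}. Variants choose the split from the
data~\cite{pck}, work in a single pass~\cite{jpwz}, or reuse Krylov
information~\cite{krylov}.

The closest methods to ours use each probe for both approximation and sampling. These are
XTrace and XNysTrace~\cite{xtrace}, FlexTrace~\cite{flex}, and Hallman's
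XTrace-Full~\cite{hallman}. The last also deflates the span of the probes, and in
experiments it handles clusters away from zero well. To our knowledge, none of these
methods has been shown to recover the constant in~\eqref{eq:bolt}, or to have variance
controlled by $\tau_r$. On the other hand, the bounds of~\cite{xtrace} allow $r$ to be a
larger fraction of $b$, so they remain better than ours for geometrically decaying
spectra. For Frobenius norm estimation, Chen, Halikias, Musco, and
Persson~\cite{hutchsharp} interpolate between estimators suited to flat and to decaying
spectra.

\begin{table}[h]
\centering
\caption{Mean squared error with $b$ mat--vecs, for $1\le r\le b/48$. Note that
$\kappa_{n,b}\le\frac2b(1-\frac bn)$ and $\tau_r(F)\le\min\{\tau_0(F),\|F-F_r\|_F\}$.}
\label{tab}
\begin{tabular}{lcl}
\toprule
Method & Passes & Mean squared error\\
\midrule
BOLT~\cite{bolt} & 1 & $=\kappa_{n,b}\,\tau_0(F)^2$\\
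Hutch++, split tuned to $r$ & 2 & $\le(1+O(\sqrt{r/b}))\,\frac2b\,\|F-F_r\|_F^2$\\
Cross-Fitted BOLT & 1 & $\le(1+O(r/b))\,\kappa_{n,b}\,\tau_r(F)^2$\\
Any algorithm, worst case & any & $\ge(1+r/b)\,\kappa_{n,b}\,\tau_r(F)^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Lower Bounds.}
Wimmer, Wu, and Zhang~\cite{wwz} showed that random orthogonal probes have the least
worst-case variance among linear non-adaptive estimators. The lower bounds for general
algorithms in~\cite{wwz,hutchpp,jpwz} concern orders of magnitude and do not identify the
leading constant. Like~\cite{jpwz}, we use a Gaussian hard instance. Our admissibility
argument is Blyth's method~\cite{blyth}.

\paragraph{Techniques.}
Several known ideas enter the construction. Cyclic three-way cross-fitting of control
variates appears, for independent samples, in~\cite{vlassis}; orthonormal probes are
dependent and need a different covariance calculation. Our first approximation to $F$ is
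the generalized Nystr\"om approximation~\cite{cw,tyuc}. We refit its eigenvalues on
held-out data, as Lam~\cite{lam} does for covariance matrices, using the diagonal
estimator of Bekas, Kokiopoulou, and Saad~\cite{bks}. Lemma~\ref{lem:soft} is a version
of the oracle inequality of Koltchinskii, Lounici, and Tsybakov~\cite{klt}. Our
comparisons between Haar and Gaussian matrices are in the spirit of Tropp~\cite{tropp}.

\subsection{Notation}

We write $\|M\|$, $\|M\|_F$, and $\|M\|_*$ for the spectral, Frobenius, and nuclear
norms, $M^\dagger$ for the pseudoinverse, and $\langle M,M'\rangle=\tr(M^TM')$. For a
symmetric $M$ and a subspace $\cW$, the compression of $M$ to $\cW$ is $M_\cW$, and
$M_\cW^\circ=M_\cW-(\tr M_\cW/\dim\cW)I$ is its traceless part. A \emph{Haar frame} is a
uniformly random matrix with orthonormal columns, as obtained by applying Gram--Schmidt to
a standard Gaussian matrix. For a random variable, $\|\xi\|_{L^p}=(\E|\xi|^p)^{1/p}$. The
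letter $C$ denotes absolute constants that may change from line to line.

\section{Cross-Fitted Block-Orthonormal Trace Estimation}

The estimator divides the probes into three folds. Each fold supplies a predictor $K$ of
$F$, which serves as a control variate on another fold. Every probe therefore keeps its
full weight in the trace estimate.

The predictor is built in two steps. A generalized Nystr\"om approximation is formed from
off-diagonal blocks of $F$, which do not see a shift because the probes are orthogonal.
This approximation is accurate only up to a constant factor. We keep its eigenvectors and
refit its eigenvalues on fresh probes, which brings the factor down to $1+O((r+1)/b)$.

\begin{algorithm}[h]
\caption{Cross-Fitted BOLT: one trial $\widetilde X(V)$}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Symmetric operator $F\in\R^{n\times n}$ and block size
$96\le b\le n$. Set $m=\lfloor b/12\rfloor$.
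\STATE Draw a Haar frame $V\in\R^{n\times b}$ and compute $FV$.
\STATE Split $V=[V_1,V_2,V_3]$ into folds of fixed widths $b_1,b_2,b_3\ge4m$, and put
$V_4=V_1$.
\FOR{$a=1,2,3$}
\STATE Let $\Omega$, $\Psi$, $W$ be the first $m$, the next $2m$, and the next $m$
columns of $V_{a+1}$.
\STATE Let $Z$ be an orthonormal basis for the orthogonal complement of
$[\Omega,\Psi]$.
\STATE Let $N$ be the symmetric part of
$Z^TF\Omega\,(\Psi^TF\Omega)^\dagger\,\Psi^TFZ$.
\STATE Let $u_1,\dots,u_{n-3m}$ be the images under $Z$ of an orthonormal eigenbasis of
$N$.\\
($Z$ and the eigenbasis are chosen as functions of $\Omega,\Psi,F\Omega,F\Psi$ only.)
\STATE Set $\mu_l=\langle W^Tu_l,(FW)^Tu_l\rangle/\|W^Tu_l\|^2$ and
$K_a=\sum_l\mu_l\,u_lu_l^T$.
\STATE Set $Y_a=(n-b)\tr(V_a^TK_aV_a)-b_a\tr\bigl((I-VV^T)K_a\bigr)$.
\ENDFOR
\STATE \textbf{Output:} $\widetilde X(V)=\frac nb\tr(V^TFV)-\frac1b(Y_1+Y_2+Y_3)$.
\end{algorithmic}
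\end{algorithm}

The only access to $F$ is the product $FV$. The remaining work is $O(nb^2)$, the same
order as orthonormalizing $V$ (Appendix~\ref{app:flops}). The following theorem is our
main result. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Cross-Fitted BOLT Estimator]\label{thm:main}
Let $F\in\R^{n\times n}$ be symmetric, for instance $F=f(A)$, and let $96\le b\le n$. Let
$\widehat T$ be the average of $q$ independent copies of $\widetilde X(V)$. Then, for
every integer $0\le r\le b/48$:
\begin{enumerate}
\item $\E[\widetilde X(V)]=\tr F$.
\item The variance satisfies $\Var[\widehat T]=\frac1q\Var[\widetilde X(V)]$ and
\[
\Var[\widetilde X(V)]\le\gamma_r\,\kappa_{n,b}\,\tau_r(F)^2,
\qquad
\gamma_r:=\Bigl(1+\frac{27}b\Bigr)\min\Bigl\{1+\frac{26000\,r}{b},\ 6\Bigr\}.
\]
\item For every $\delta\in[e^{-b/96},1/2]$, with probability at least $1-\delta$,
\[
|\widehat T-\tr F|\le C\,\tau_r(F)\sqrt{\frac{\kappa_{n,b}\ln(1/\delta)}{q}} .
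\]
\end{enumerate}
\end{theorem}

Taking $r=0$ and $r>0$ in the same theorem gives the comparison with BOLT:
\[
\frac{\Var[\widetilde X(V)]}{\Var[X(V)]}
\le\min\Bigl\{1+\frac{27}b,\ \min_{1\le r\le b/48}
\gamma_r\frac{\tau_r(F)^2}{\tau_0(F)^2}\Bigr\}.
\]
The possible loss is $O(1/b)$, while the gain is unbounded. For example, let
$F=I+\theta uu^T$ with $\|u\|=1$ and $\theta>0$. BOLT has variance
$\kappa_{n,b}\theta^2(1-1/n)$. Hutch++ with Gaussian probes and its usual three-way split
has variance at least $6(n-b/3)/b$, since its residual dominates a projector of rank
$n-b/3$. Cross-Fitted BOLT is exact almost surely, because $\tau_1(F)=0$.

The rate of Hutch++ follows as well. For every $c$ we have
$\tau_r(F)^2\le\|F-cI\|_*^2/(r+1)$, so the choice $r=\lfloor b/48\rfloor$ gives
\[
\Var[\widetilde X(V)]\le\frac{C}{b^2}\Bigl(1-\frac bn\Bigr)\min_{c\in\R}\|F-cI\|_*^2 .
\]
For $F\succeq0$, relative error $\varepsilon$ thus needs $O(1/\varepsilon)$ products.
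By~\eqref{eq:bolt}, BOLT needs order $\min\{n,\varepsilon^{-2}\}$ on a rank-one matrix.

\begin{remark}
The Hoeffding bound of~\cite{bolt} has the length $\ell$ of the range of $X(V)$ in place
of $\sqrt{\kappa_{n,b}}\,\tau_r$. Since
$\kappa_{n,b}\tau_r^2\le\Var[X(V)]\le\ell^2/4$, item~3 is never worse, up to a constant,
for the stated $\delta$. If the eigenvalues of $F$ are $\pm1$ in equal numbers and
$b\le n/2$, it is better by a factor of order $\sqrt{nb}$.
\end{remark}

\begin{remark}
We have not optimized the constants. Because $26000$ is large, the first term in the
minimum matters only when $r/b$ is very small. The bounds $\gamma_0=1+27/b$ and
$\gamma_r<8$ hold throughout.
\end{remark}

Like the theorem of~\cite{bolt}, Theorem~\ref{thm:main} assumes exact products with
$f(A)$. In an implementation, $k$ steps of block Lanczos replace $X(V)$ by the quadrature
value $X_k(V)=\frac nb\tr(V^Tf(A_{\mathcal K})V)$, where $\mathcal K$ is the span of
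$V,AV,\dots,A^{k-1}V$. The same run yields $g(A)V$ for every polynomial $g$ of degree
less than $k$, and this suffices for the correction.

\begin{corollary}[Lanczos Implementation]\label{cor}
Let $A$ be symmetric with spectrum in a compact interval on which $f$ is continuous. Fix
a polynomial $g$ of degree less than $k$, with uniform error $\varepsilon_g$ on that
interval. Let $\varepsilon_{2k-1}$ be the least uniform error in degree $2k-1$. Compute
$Y_1,Y_2,Y_3$ by Algorithm~\ref{alg} with $F=g(A)$, and let $\widehat T_k$ be the average
of $q$ independent copies of $X_k(V)-\frac1b(Y_1+Y_2+Y_3)$. Then
$\E\widehat T_k=\E X_k(V)$, and for $96\le b\le n$ and $0\le r\le b/48$,
\[
\|\widehat T_k-\tr f(A)\|_{L^2}
\le\sqrt{\frac{\kappa_{n,b}}q}\,
\Bigl(\sqrt{\gamma_r}\,\tau_r(f(A))+4\sqrt n\,\varepsilon_g\Bigr)
+2n\,\varepsilon_{2k-1}.
\]
\end{corollary}

\section{Optimality Among Adaptive Algorithms}

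We now allow any randomized algorithm that makes at most $b$ queries $x\mapsto Fx$ to a
symmetric $n\times n$ matrix and returns a number $\hat t$. The queries may depend on
earlier answers, and $\hat t$ may be biased. Write
$\mathrm{MSE}(F)=\E(\hat t-\tr F)^2$.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $0\le r<b<n$.
\begin{enumerate}
\item If $\mathrm{MSE}(F)\le\alpha\,\tau_r(F)^2$ for all symmetric $F$, then
\[
\alpha\ge\kappa_{n-r,b-r}\ge\frac{b}{b-r}\,\kappa_{n,b}
\ge\Bigl(1+\frac rb\Bigr)\kappa_{n,b}.
\]
\item If $\mathrm{MSE}(F)\le\kappa_{n,b}\,\tau_0(F)^2$ for all symmetric $F$, then
equality holds for Lebesgue-almost every $F$.
\end{enumerate}
\end{theorem}

For $r=0$, item~1 says that BOLT is exactly minimax. For $1\le r\le b/48$ and
$96\le b<n$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the best possible
$\alpha$ is $(1+\Theta(r/b))\,\kappa_{n,b}$. One non-adaptive estimator attains this for
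all such $r$.

Item~2 explains the factor $1+27/b$. The bound for $r=1$ is strictly smaller than BOLT's
variance on an open set of matrices. Any algorithm with such a bound must therefore be
worse than BOLT somewhere, so $\gamma_0$ cannot be replaced by $1$.

\section{Conclusion}

The block product that BOLT computes contains enough information to remove outlying
eigenvalues from its variance. Cross-Fitted BOLT extracts this information while keeping
unbiasedness, the leading constant, and the factor $1-b/n$. Adaptivity cannot improve the
leading constant or the order of the second-order term.

The sharp constant in that term remains open, as does the range $r>b/48$. Our lower bound
counts products with $F$, so it does not decide how best to spend products with $A$ when
$f$ is nonlinear. The results here are theoretical, and we report no numerical
experiments.

\appendix

\section{Proofs of Theoretical Results}\label{app:proofs}

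In Sections~\ref{app:lemmas} and~\ref{app:main} we assume $b<n$, since the estimator is
exact for $b=n$. We have $m\ge8$, and $r\le b/48$ implies $r\le m/4$. Put
\[
d=n-3m\ge\max\{9m,\,3n/4\},\qquad d'=n-4m\ge\max\{8m,\,2n/3\},\qquad
\|M\|_{(m)}=\|M\|+\frac{\|M\|_F}{\sqrt m}.
\]
We use the following published facts about a standard Gaussian matrix $\Gamma$ and fixed
matrices $M$, $T$, $S$.
\begin{enumerate}
\item[(G1)] $\E\|M\Gamma T\|_F^2=\|M\|_F^2\|T\|_F^2$ \cite{hmt}, and
$\E\|M\Gamma T\|^2\le(\|M\|\|T\|_F+\|M\|_F\|T\|)^2$ (the squared Chevet inequality
of~\cite{ftu}).
\item[(G2)] If $\Gamma$ is $\rho\times s$ with $\rho\le s-2$, then
$\E\|\Gamma^\dagger\|_F^2=\rho/(s-\rho-1)$. If also $\rho\ge2$ and $h=s-\rho+1$, then
$\mathbb P(\|\Gamma^\dagger\|\ge te\sqrt s/h)\le t^{-h}$ for $t\ge1$
\cite[Appendix~A]{hmt}.
\item[(G3)] For $p\ge2$, an $\ell$-Lipschitz function $\phi$ satisfies
$\|\phi(\Gamma)-\E\phi(\Gamma)\|_{L^p}\le C\ell\sqrt p$. If $\Gamma$ has $j$ columns and
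$S$ is symmetric and traceless, then
$\|\tr(\Gamma^TS\Gamma)\|_{L^p}\le C(\sqrt{jp}\,\|S\|_F+p\|S\|)$. These are the moment
forms of Gaussian concentration and the Hanson--Wright inequality~\cite{vershynin}.
\end{enumerate}

\subsection{Auxiliary Lemmas}\label{app:lemmas}

For a symmetric $M$ and a subspace $\cW$ of dimension $\nu\ge2$, define
\[
\sigma^2(M;\cW)=\frac{\|M_\cW^\circ\|_F^2}{(\nu+2)(\nu-1)} .
\]
If $x$ is uniform on the unit sphere of $\R^\nu$, and $M,M'$ are symmetric and traceless,
the fourth moments of the sphere give
\begin{equation}\label{eq:sphere}
\E[x^TMx]=0,\qquad
\E[(x^TMx)(x^TM'x)]=\frac{2\langle M,M'\rangle}{\nu(\nu+2)} .
\end{equation}

\begin{lemma}[Random compressions]\label{lem:compress}
If $\cW'$ is a uniformly random subspace of $\cW$ of dimension $\nu'\ge2$, then
$\E\sigma^2(M;\cW')=\sigma^2(M;\cW)$. If $M_\cW$ is traceless, then also
$\E\|M_{\cW'}\|_F^2\le\nu'(\nu'+1)\,\sigma^2(M;\cW)$.
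\end{lemma}

\begin{proof}
Let $(x,y)$ be a uniformly random orthonormal pair in $\cW$. Since
$x^TMy=x^TM_\cW^\circ y$, \eqref{eq:sphere} gives
\[
\E(x^TMy)^2=\frac{\E\|M_\cW^\circ x\|^2-\E(x^TM_\cW^\circ x)^2}{\nu-1}=\sigma^2(M;\cW).
\]
A uniform pair in $\cW'$ is a uniform pair in $\cW$, which proves the first claim. In a
random orthonormal basis of $\cW'$, the $\nu'(\nu'-1)$ off-diagonal entries of $M_{\cW'}$
have second moment $\sigma^2(M;\cW)$. In the traceless case, the $\nu'$ diagonal entries
have second moment at most $2\sigma^2(M;\cW)$ by~\eqref{eq:sphere}.
\end{proof}

The next lemma reduces the variance to the quality of one predictor. Let $K=K_1$, let
$\Omega,\Psi,W$ be the columns from which it is built, and let $\cZ'$ be their orthogonal
complement. The three predictors have the same law jointly with their columns. They are
square integrable, by the computation in Lemma~\ref{lem:refit} below.

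\begin{lemma}[Cross-fitting with orthonormal probes]\label{lem:cross}
We have $\E\widetilde X(V)=\tr F$ and
\[
\Var[\widetilde X(V)]\le\frac{2n(n-b)}{b}\,\E\,\sigma^2(F-K;\cZ').
\]
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_b$ be the columns of $V$ and $P_0=I-VV^T$. If $v_j$ is in fold $a$, put
$S_j=F-K_a$. Using $\tr F=\tr(V^TFV)+\tr(P_0F)$, we obtain
\begin{equation}\label{eq:error}
\widetilde X(V)-\tr F=\frac1b\sum_{j=1}^be_j,\qquad
e_j=(n-b)\,v_j^TS_jv_j-\tr(P_0S_j).
\end{equation}
The matrix $S_j$ is not a function of $v_j$. For $i\ne j$, the cyclic arrangement ensures
that $S_i$ is not a function of $v_j$, or $S_j$ is not a function of $v_i$. Label each
pair so that the first alternative holds.

Condition on all columns except $v_j$. Then $v_j$ is uniform on the unit sphere of their
orthogonal complement $\cW$, which has dimension $\nu=n-b+1$, and $P_0+v_jv_j^T$ is the
projector onto $\cW$. Hence
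\[
e_j=\nu\,v_j^T(S_j)_\cW^\circ v_j,\qquad
e_i=v_j^T(S_i)_\cW^\circ v_j+\text{(a term not depending on $v_j$)}.
\]
By~\eqref{eq:sphere} and Cauchy--Schwarz, the conditional moments satisfy
\[
\E e_j=0,\qquad \E e_j^2=2\nu(\nu-1)\,\sigma^2(S_j;\cW),\qquad
\E e_ie_j\le(\nu-1)\bigl[\sigma^2(S_i;\cW)+\sigma^2(S_j;\cW)\bigr].
\]
Given the $4m$ columns that determine $S_i$, the space $\cW$ is a uniformly random
subspace of their orthogonal complement. The same holds for $S_j$. By
Lemma~\ref{lem:compress}, both $\sigma^2$ terms therefore have expectation
$\bar\sigma^2:=\E\sigma^2(F-K;\cZ')$. Summing over all pairs,
\[
\Var[\widetilde X(V)]\le\frac{2(\nu-1)\,[\,b\nu+b(b-1)\,]}{b^2}\,\bar\sigma^2
=\frac{2n(n-b)}b\,\bar\sigma^2 .\qedhere
\]
\end{proof}

We next analyze the refitting step. Identify the range of $Z$ with $\R^d$ and put
$D=Z^TFZ$. Let $R$ be the off-diagonal part of $D$ in the basis $(u_l)$. Then
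\[
D-K=R-B,\qquad B=\sum_l\epsilon_l\,u_lu_l^T,\qquad \epsilon_l=\mu_l-u_l^TDu_l .
\]

\begin{lemma}[Refitting the eigenvalues]\label{lem:refit}
Conditionally on $\Omega$ and $\Psi$,
\[
\E\,\sigma^2(F-K;\cZ')\le\Bigl(1+\frac2m\Bigr)\frac{\|R\|_F^2}{(d+2)(d-1)},
\]
and $\bigl\|\,\|B\|_{(m)}\bigr\|_{L^p}\le4\|R\|_{(m)}$ for even $p$ with
$2\le p\le m/4$.
\end{lemma}

\begin{proof}
Under the conditioning, $R$ and the $u_l$ are fixed, and $P=WW^T$ is a uniformly random
projector of rank $m$ in $\R^d$. Fix $l$ and drop the index. Invariance under rotations
fixing $u$ gives
\[
Pu=\beta u+\sqrt{\beta(1-\beta)}\,w,
\]
where $\beta\sim\mathrm{Beta}(m/2,d'/2)$ and $w$ is independent of $\beta$ and uniform on
the unit sphere of $u^\perp$. Since $u^TRu=0$,
\begin{equation}\label{eq:eps}
\epsilon=\frac{u^TPRu}{\beta}=\sqrt{\frac{1-\beta}{\beta}}\;w^TRu .
\end{equation}
We have $\E\frac{1-\beta}\beta=\frac{d'}{m-2}$,
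$\E(1-\beta)^2=\frac{d'(d'+2)}{d(d+2)}$, and $\E(w^TRu)^2=\frac{\|Ru\|^2}{d-1}$. Write
$\sigma_R^2=\|R\|_F^2/((d+2)(d-1))$. Summing over $l$,
\[
\E\|B\|_F^2=\frac{d'(d+2)}{m-2}\,\sigma_R^2 .
\]
Next, put $z=(I-P)u$, so that
\[
z^TRz=\beta(1-\beta)\,w^TRw-2(1-\beta)\sqrt{\beta(1-\beta)}\;w^TRu .
\]
After multiplication by~\eqref{eq:eps}, the first term is odd in $w$ and has mean zero.
Thus $\E[\epsilon\,z^TRz]=-2\,\E(1-\beta)^2\,\|Ru\|^2/(d-1)$. Summing over $l$,
\[
-2\,\E\langle R_{\cZ'},B_{\cZ'}\rangle=\frac{4d'(d'+2)}{d}\,\sigma_R^2 .
\]
Finally, $R$ is traceless, so $\E\|R_{\cZ'}\|_F^2\le d'(d'+1)\sigma_R^2$ by
Lemma~\ref{lem:compress}. The sum of these three expressions bounds
$\E\|(R-B)^\circ_{\cZ'}\|_F^2$. Divide by $(d'+2)(d'-1)\ge d'^2$, and use $d'\ge8m$,
$d=d'+m$, and $m\ge8$. The resulting coefficient of $\sigma_R^2$ is at most
\[
1+\frac2{d'^2}+\frac{4d'}{d(d'-1)}+\frac{d+2}{(m-2)d'}
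\le1+\frac1m\Bigl(\frac1{256}+\frac{256}{567}+\frac{37}{24}\Bigr)\le1+\frac2m .
\]

For the second claim, write $(1-\beta)/\beta=\chi^2_{d'}/\chi^2_m$ with independent
chi-squared variables. Since $d'\le d-1$ and $\chi_{d-1}w$ is standard Gaussian in
$u^\perp$, we have $\|\chi_{d'}\,w^TRu\|_{L^p}\le\sqrt p\,\|Ru\|$. Also
$\E\chi_m^{-p}=\prod_{i=1}^{p/2}(m-2i)^{-1}\le(m-p)^{-p/2}$. Hence
$\|\epsilon_l\|_{L^p}\le\sqrt{4p/m}\,\|Ru_l\|$. Minkowski's inequality gives
$\bigl\|\,\|B\|_F\bigr\|_{L^p}\le\|R\|_F$. Moreover,
\[
\E\|B\|^p\le\sum_l\E|\epsilon_l|^p
\le\Bigl(\frac{4p}m\Bigr)^{p/2}\|R\|^{p-2}\|R\|_F^2
\le m\Bigl(\frac{4p}m\Bigr)^{p/2}\|R\|_{(m)}^p\le4p\,\|R\|_{(m)}^p .
\]
Since $(4p)^{1/p}\le3$, the claim follows.
\end{proof}

The following deterministic fact converts a spectral-norm bound on the error of $N$ into
a Frobenius-norm bound with leading constant one.

\begin{lemma}[Soft thresholding]\label{lem:soft}
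Let $N$, $\Delta$, $L$ be symmetric with $\rank L\le r$. There is a matrix $\widehat N$,
diagonal in every orthonormal eigenbasis of $N$, such that
\[
\|N+\Delta-\widehat N\|_F^2\le\|N+\Delta-L\|_F^2+4r\|\Delta\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\lambda=\|\Delta\|$. Obtain $\widehat N$ by applying
$x\mapsto\sgn(x)(|x|-\lambda)_+$ to the eigenvalues of $N$. Let $\Pi$ be the projector
onto the range of $L$, and set
\[
\Theta=N-\widehat N,\qquad \Xi=\lambda\sgn(L)-(I-\Pi)\Delta(I-\Pi),\qquad
H=\widehat N-L .
\]
Then $\|\Theta\|,\|\Xi\|\le\lambda$, while
$\langle\Theta,\widehat N\rangle=\lambda\|\widehat N\|_*$ and
$\langle\Xi,L\rangle=\lambda\|L\|_*$. By duality of the spectral and nuclear norms,
$\langle\Theta-\Xi,H\rangle\ge0$. Therefore
\begin{align*}
\|N+\Delta-\widehat N\|_F^2-\|N+\Delta-L\|_F^2
&=-2\langle\Delta+\Theta,H\rangle-\|H\|_F^2\\
&\le-2\langle\Delta+\Xi,H\rangle-\|H\|_F^2\le\|\Delta+\Xi\|_F^2 .
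\end{align*}
Splitting into blocks according to $\Pi$,
\[
\|\Delta+\Xi\|_F^2=\|\lambda\sgn(L)+\Pi\Delta\Pi\|_F^2+2\|(I-\Pi)\Delta\Pi\|_F^2
\le2r\lambda^2+2\|\Delta\Pi\|_F^2\le4r\lambda^2 .\qedhere
\]
\end{proof}

It remains to bound the error of $N$. We apply the next lemma once to $\Omega$ and once
to $\Psi$.

\begin{lemma}[Oblique projection along a Haar frame]\label{lem:oblique}
Let $s\in\{m,2m\}$. Let $U\in\R^{\nu\times\rho}$ have orthonormal columns, with
$\rho\le s/2$, and let $M$ satisfy $MU=0$. For a Haar frame $H\in\R^{\nu\times s}$, put
$M'=M-MH(U^TH)^\dagger U^T$. Then
\begin{enumerate}
\item[(i)] $\E\|M'\|_F^2\le\frac{s-1}{s-\rho-1}\|M\|_F^2$;
\item[(ii)] $\E\|M'\|^2\le\|M\|^2+\bigl(\sqrt{4/3}\,\|M\|+\sqrt{32/s}\,\|M\|_F\bigr)^2$;
\item[(iii)] $\bigl\|\,\|M'\|_{(m)}\bigr\|_{L^p}\le C\|M\|_{(m)}$ for $2\le p\le m/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\rho=0$ is trivial. Put $M''=MH(U^TH)^\dagger$. Since $MU=0$, we have
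$M'M'^T=MM^T+M''M''^T$, so it suffices to bound $M''$.

Write a standard Gaussian matrix in polar form as $\Gamma=HS$. The factor
$S=(\Gamma^T\Gamma)^{1/2}$ is independent of $H$, and its law is invariant under
orthogonal conjugation. The matrix $J=H^TU$ has full column rank almost surely, and
\[
\Gamma(U^T\Gamma)^\dagger=HS^2J(J^TS^2J)^{-1}.
\]
Let $O=2JJ^\dagger-I$, an orthogonal reflection with $OJ=J$. Then $\Gamma'=HOSO$ is also
standard Gaussian, and $\Gamma'(U^T\Gamma')^\dagger=HOS^2J(J^TS^2J)^{-1}$. Averaging,
\[
\tfrac12\bigl[\Gamma(U^T\Gamma)^\dagger+\Gamma'(U^T\Gamma')^\dagger\bigr]
=HJ(J^TJ)^{-1}=H(U^TH)^\dagger .
\]
By the triangle inequality, every $L^p$ norm of every matrix norm of $M''$ is at most the
corresponding quantity for $M\Gamma T$, where $T=(U^T\Gamma)^\dagger$. Because $MU=0$, the
matrices $M\Gamma$ and $T$ are independent.

Item~(i) now follows from (G1) and (G2). For the other items, (G2) gives
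$\E\|T\|_F^2\le4/3$. Integrating the tail in (G2) gives
$\E\|T\|^p\le(e\sqrt s/h)^p\,h/(h-p)$ for $p<h$, where $h\ge s/2+1$. (If $\rho=1$, first
append a Gaussian row, which cannot decrease the norm of the pseudoinverse.) In
particular,
\[
\E\|T\|^2\le\frac{e^2s}{s^2/4-1}\le\frac{32}s,\qquad
\bigl\|\,\|T\|\,\bigr\|_{L^p}\le\frac C{\sqrt m}\quad(2\le p\le m/4).
\]
Item~(ii) follows from (G1) and Minkowski's inequality.

For (iii), fix $T$, which has rank at most $m$. The function
$\Gamma\mapsto\|M\Gamma T\|_{(m)}$ is $2\|M\|\|T\|$-Lipschitz. By (G1), its mean is at
most $2\sqrt m\,\|T\|\|M\|_{(m)}$. By (G3), its $L^p$ norm is at most
$C\sqrt m\,\|T\|\|M\|_{(m)}$. Now average over $T$.
\end{proof}

From here on write $\tau_r=\tau_r(F)$. Let $c$ attain the minimum in~\eqref{eq:tau}, and
put
\[
G=F-cI,\qquad \Delta=Z^TGZ-N .
\]
Let $U_\rho$ contain $\rho$ eigenvectors of $G$ with eigenvalues of largest modulus, and
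put $G_\rho=G(I-U_\rho U_\rho^T)$. Then $\|G_r\|_F=\tau_r$. Optimality of $c$ forces
$\tr G_r=0$.

\begin{lemma}[Error of the Nystr\"om step]\label{lem:pilot}
For $r\le m/4$ and $2\le p\le m/4$,
\[
\E\|\Delta\|_F^2\le3\tau_r^2,\qquad
\E\|\Delta\|^2\le\frac{272\,\tau_r^2}m,\qquad
\bigl\|\,\|\Delta\|_{(m)}\bigr\|_{L^p}\le\frac{C\tau_r}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
The blocks $\Omega,\Psi,Z$ are mutually orthogonal, so replacing $F$ by $G$ does not
change $N$. Write $(I-\Omega\Omega^T)G\Omega=Q\Lambda$, where $Q$ has at most $m$
orthonormal columns and $\Lambda$ has full row rank. Put
\[
\Pi=I-\Omega\Omega^T-QQ^T,\qquad M=\Pi G .
\]
Here $\Pi$ is an orthogonal projector, and $M\Omega=0$.

\emph{The first projection.} For $\rho\le m/2$, the matrix $U_\rho^T\Omega$ has full row
rank almost surely. Hence $I-\Omega(U_\rho^T\Omega)^\dagger U_\rho^T$ is annihilated on
the left by $U_\rho^T$, and
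\[
M=M\bigl(I-\Omega(U_\rho^T\Omega)^\dagger U_\rho^T\bigr)
=\Pi\bigl(G_\rho-G_\rho\Omega(U_\rho^T\Omega)^\dagger U_\rho^T\bigr).
\]
Apply Lemma~\ref{lem:oblique} with $s=m$. The choice $\rho=r$ gives
$\E\|M\|_F^2\le\frac{m-1}{m-r-1}\tau_r^2\le\frac75\tau_r^2$. For
$\rho=\lfloor m/2\rfloor$, we have $\|G_\rho\|_F\le\tau_r$ and
$\|G_\rho\|^2\le\tau_r^2/(\rho-r+1)\le4\tau_r^2/m$. This choice gives
\[
\E\|M\|^2\le\frac{\tau_r^2}m\Bigl[4+\bigl(2\sqrt{4/3}+\sqrt{32}\bigr)^2\Bigr]
\le\frac{68\,\tau_r^2}m,\qquad
\bigl\|\,\|M\|_{(m)}\bigr\|_{L^p}\le\frac{C\tau_r}{\sqrt m}.
\]

\emph{The second projection.} Given $\Omega$, the block $\Psi$ is a Haar frame in
$\Omega^\perp$, so $\Psi^TQ$ has full column rank almost surely. Thus
$(\Psi^TG\Omega)^\dagger=\Lambda^\dagger(\Psi^TQ)^\dagger$, and $N$ is the symmetric part
of $Z^TQ(\Psi^TQ)^\dagger\Psi^TGZ$. Substituting $(I-\Omega\Omega^T)G=QQ^TG+M$ shows that
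$\Delta$ is the symmetric part of
\[
Z^T\bigl(M-Q(\Psi^TQ)^\dagger\Psi^TM\bigr)Z .
\]
Compressing and taking the symmetric part increase neither the spectral nor the Frobenius
norm. Since $M^TQ=0$, Lemma~\ref{lem:oblique} applies conditionally on $\Omega$, in the
space $\Omega^\perp$, to the matrix $M^T$ with $U=Q$, $H=\Psi$, and $s=2m$. Averaging over
$\Omega$ and using Minkowski's inequality,
\begin{align*}
\E\|\Delta\|_F^2&\le\frac{2m-1}{m-1}\cdot\frac75\,\tau_r^2\le3\tau_r^2,\\
\E\|\Delta\|^2&\le\frac{\tau_r^2}m
\Bigl[68+\bigl(\sqrt{68\cdot4/3}+\sqrt{16\cdot7/5}\bigr)^2\Bigr]
\le\frac{272\,\tau_r^2}m .
\end{align*}
The $L^p$ bound follows in the same way from item~(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Item~1 is part of Lemma~\ref{lem:cross}.

\emph{Variance.} Lemmas~\ref{lem:cross} and~\ref{lem:refit} give
\begin{equation}\label{eq:reduce}
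\Var[\widetilde X(V)]\le\Bigl(1+\frac2m\Bigr)\kappa_{n,b}\;\theta\,\E\|R\|_F^2,
\qquad
\theta:=\frac{(n+2)(n-1)}{(d+2)(d-1)}\le\frac{n^2}{d^2}\le\frac{16}9 .
\end{equation}
The bound on $\theta$ holds because $(x+2)(x-1)/x^2$ decreases for $x\ge4$. Now $\|R\|_F$
is the distance from $D=cI+N+\Delta$ to the matrices that are diagonal in the basis
$(u_l)$. We compare $D$ with three such matrices.

First, comparison with $(\tr D/d)I$ and Lemma~\ref{lem:compress} give
$\theta\,\E\|R\|_F^2\le\tau_0^2$.

Second, comparison with $cI+N$ and Lemma~\ref{lem:pilot} give
$\theta\,\E\|R\|_F^2\le\frac{16}3\tau_r^2\le6\tau_r^2$.

Third, let $r\ge1$ and compare with $cI+\widehat N$, where $\widehat N$ comes from
Lemma~\ref{lem:soft} with $L=Z^T(G-G_r)Z$. This gives
\[
\|R\|_F^2\le\|Z^TG_rZ\|_F^2+4r\|\Delta\|^2 .
\]
Since $G_r$ is traceless, Lemmas~\ref{lem:compress} and~\ref{lem:pilot} yield
\[
\theta\,\E\|R\|_F^2
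\le\Bigl[\frac{d(d+1)}{(d+2)(d-1)}+\frac{16}9\cdot\frac{4\cdot272\,r}m\Bigr]\tau_r^2
\le\Bigl(1+\frac{1935\,r}m\Bigr)\tau_r^2 .
\]
Finally, $b\le12m+11\le13.375\,m$, so $2/m\le27/b$ and $1935/m\le26000/b$. Inserting the
three bounds in~\eqref{eq:reduce} proves item~2.

\emph{Deviations.} Let $p$ be even with $2\le p\le m/4$. Let $S=(F-K)^\circ_{\cZ'}$. The
matrix $R$ is also the off-diagonal part of $\Delta$, so
$\|R\|_{(m)}\le2\|\Delta\|_{(m)}$. Moreover $\|S\|_{(m)}\le2\|R-B\|_{(m)}$.
Lemmas~\ref{lem:refit} and~\ref{lem:pilot} therefore give
\begin{equation}\label{eq:S}
\bigl\|\,\|S\|_{(m)}\bigr\|_{L^p}\le C\tau_r/\sqrt m .
\end{equation}
The contribution of the first fold to~\eqref{eq:error} is
\[
\xi_1=\frac{n-b}b\tr(V_1V_1^TS)-\frac{b_1}b\tr(P_0S),
\]
because multiples of the identity cancel between the two terms. Given $\Omega,\Psi,W$,
each of $V_1V_1^T$ and $P_0$ is a uniformly random projector in $\cZ'$.

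Let $P$ be such a projector, of rank $j\ge1$. Realize it as the projector onto the range
of a standard Gaussian $d'\times j$ matrix $\Gamma$. Then $\E[\Gamma\Gamma^T\mid P]=d'P$
by rotation invariance. Jensen's inequality, (G3), and $p\le m$ give, for fixed $S$,
\[
\|\tr(PS)\|_{L^p}\le\frac C{d'}\bigl(\sqrt{jp}\,\|S\|_F+p\|S\|\bigr)
\le\frac Cn\sqrt{jpm}\;\|S\|_{(m)} .
\]
Use this with $j=b_1$ and $j=n-b$, and then apply~\eqref{eq:S}:
\[
\|\xi_1\|_{L^p}\le\frac{C\sqrt p\,\tau_r}n\Bigl(\frac{n-b}{\sqrt b}+\sqrt{n-b}\Bigr)
\le C\sqrt p\,\tau_r\sqrt{\frac{n-b}{nb}}\le C\sqrt{p\,\kappa_{n,b}}\;\tau_r .
\]
The other two folds obey the same bound, and hence so does $\widetilde X(V)-\tr F$.

The even moments of $\widetilde X(V)-\tr F$ up to order $m/4$ are thus bounded by those of
a centered Gaussian with variance $C\kappa_{n,b}\tau_r^2$. Symmetrize the sum of the $q$
copies with independent signs and expand its $p$th power. Only even moments of order at
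most $p$ remain, so
\[
\|\widehat T-\tr F\|_{L^p}\le C\tau_r\sqrt{p\,\kappa_{n,b}/q}.
\]
For $\delta\in[e^{-b/96},1/2]$, take $p=2\lceil\frac12\ln(1/\delta)\rceil$. Then
$p\le2\lfloor b/96\rfloor\le m/4$ and $p\le4\ln(1/\delta)$. By Markov's inequality, the
error exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}\le\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Write $X_\phi$ and $\widetilde X_\phi$ for the two estimators applied to $\phi(A)$. The
correction equals $\widetilde X_g-X_g$, which has mean zero. This proves the claim about
the expectation. One trial equals
\[
\widetilde X_g+X_{f-g}+(X_k-X_f).
\]
Block Gauss quadrature is exact in degree $2k-1$ \cite{gm}. The spectrum of
$A_{\mathcal K}$ lies in the given interval, so $|X_k-X_f|\le2n\varepsilon_{2k-1}$.

The sum of the first two terms is unbiased for $\tr f(A)$. By Theorem~\ref{thm:main}
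and~\eqref{eq:bolt}, its standard deviation is at most
\[
\sqrt{\gamma_r\kappa_{n,b}}\;\tau_r(g(A))+\sqrt{n\kappa_{n,b}}\;\varepsilon_g .
\]
To finish, use $\tau_r(g(A))\le\tau_r(f(A))+\sqrt n\,\varepsilon_g$ and $\gamma_r<9$, and
average over the $q$ trials.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put $\nu=n-r$. For $t\ge1$ and $\omega>0$, consider the Gaussian random matrix
\[
F=t\zeta I_n+\begin{pmatrix}\omega I_r+t\Gamma_{11}&t\Gamma_{21}^T\\
t\Gamma_{21}&\Gamma_{22}\end{pmatrix}.
\]
The scalar $\zeta$ and the three blocks are independent. The scalar $\zeta$ and the
entries of $\Gamma_{21}$ are standard Gaussian. The symmetric blocks $\Gamma_{11}$ and
$\Gamma_{22}$ have independent centered Gaussian entries on and above the diagonal, with
variance $2$ on the diagonal and $1$ above it. For a symmetric $S$ partitioned in the same
way,
\begin{equation}\label{eq:prior}
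\Var\langle S,F\rangle
=t^2(\tr S)^2+2t^2\|S_{11}\|_F^2+4t^2\|S_{21}\|_F^2+2\|S_{22}\|_F^2 .
\end{equation}

\emph{The posterior variance.} Fix the internal randomness of the algorithm. We may assume
that it makes exactly $b$ orthonormal queries, spanning a space $\cV$. Each query is
determined by the earlier answers. By induction on the queries, the law of $F$ given the
transcript is therefore the Gaussian law obtained by treating those queries as fixed in
advance; this is the standard argument for Gaussian priors~\cite{tww}.

The observed linear functionals are the $\langle T,F\rangle$ with $T$ symmetric and
$T_{\cV^\perp}=0$. Hence the posterior variance of $\tr F$ is the minimum
of~\eqref{eq:prior} over the matrices $S=I-T$, that is, over all $S$ with
$S_{\cV^\perp}=I$. By interlacing, each such $S$ has at least $n-b$ eigenvalues that are
at least $1$. Let $\mathcal S$ be the closed set of symmetric matrices with this last
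property, and let $v_t$ be the minimum of~\eqref{eq:prior} over $\mathcal S$. Then $v_t$
does not depend on $\omega$, and $\E\,\mathrm{MSE}(F)\ge v_t$.

\emph{Item 1.} Let $\bar\gamma=\tr\Gamma_{22}/\nu$ and
$\Gamma_{22}^\circ=\Gamma_{22}-\bar\gamma I$. For large $\omega$, the matrix
$M=(\omega-\bar\gamma)I+t\Gamma_{11}$ is invertible. In~\eqref{eq:tau}, choose
\[
c=t\zeta+\bar\gamma,\qquad
L=\begin{pmatrix}M&t\Gamma_{21}^T\\
t\Gamma_{21}&t^2\Gamma_{21}M^{-1}\Gamma_{21}^T\end{pmatrix},
\]
so that $L$ has rank $r$. This shows that
$\limsup_{\omega\to\infty}\tau_r(F)^2\le\|\Gamma_{22}^\circ\|_F^2$. Taking instead
$c=t\zeta$ and $L$ supported on the upper left block gives the integrable bound
$\tau_r(F)^2\le\|\Gamma_{22}\|_F^2+2t^2\|\Gamma_{21}\|_F^2$. Since
$\E\|\Gamma_{22}^\circ\|_F^2=(\nu+2)(\nu-1)$, the reverse Fatou lemma yields
\[
v_t\le\alpha\,(\nu+2)(\nu-1)\qquad\text{for all }t\ge1 .
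\]
By~\eqref{eq:prior}, the minimizers defining $v_t$ then stay bounded as $t\to\infty$. A
limit point $S\in\mathcal S$ satisfies $\tr S=0$, $S_{11}=0$, $S_{21}=0$, and
$2\|S_{22}\|_F^2\le\alpha(\nu+2)(\nu-1)$. The matrix $S_{22}$ has $n-b$ eigenvalues that
are at least $1$, so its other $b-r$ eigenvalues sum to at most $-(n-b)$. By
Cauchy--Schwarz,
\[
\|S_{22}\|_F^2\ge(n-b)+\frac{(n-b)^2}{b-r}=\frac{(n-b)\,\nu}{b-r}.
\]
This is $\alpha\ge\kappa_{n-r,b-r}$. The next inequality in the statement holds because
$x/((x+2)(x-1))$ decreases for $x>1$.

\emph{Item 2.} Take $r=0$. Suppose $S_{\cV^\perp}=I$, and put $x=\tr S_\cV$.
Then~\eqref{eq:prior} is at least
\[
2(n-b)+\frac{2x^2}b+t^2(n-b+x)^2
\ge2(n-b)+\frac{(n-b)^2}{b/2+t^{-2}}
=\frac{2n(n-b)}b-O(t^{-2}),
\]
as $t\to\infty$ with $n$ and $b$ fixed. On the other hand,
$\E[\kappa_{n,b}\tau_0(F)^2]=2n(n-b)/b$. Thus the nonnegative function
$\phi(F)=\kappa_{n,b}\tau_0(F)^2-\mathrm{MSE}(F)$ has expectation $O(t^{-2})$.

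On any bounded set of symmetric matrices, the density of $F=t\zeta I+\Gamma_{22}$ is at
least a positive constant times $1/t$, as one sees by restricting to $|t\zeta|\le1$. The
Lebesgue integral of $\phi$ over that set is therefore $O(1/t)$ for all $t\ge1$, and so it
is zero.
\end{proof}

\section{FLOP Count}\label{app:flops}

None of $Z$, $N$, and $K_a$ is formed explicitly. The basis $Z$ is represented by the $3m$
Householder reflectors of $[\Omega,\Psi]$. The matrix $N$ is available in factored form
and has rank at most $2m$. A QR factorization of its factors and a small symmetric
eigenproblem represent a full eigenbasis by at most $2m$ further reflectors and one
orthogonal matrix of order at most $2m$. This costs $O(nm^2)$ operations.

All the vectors $V^Tu_l$ and $(FW)^Tu_l$ then cost $O(nb^2)$ in total. They determine the
$\mu_l$ and
\[
Y_a=\sum_l\mu_l\Bigl[(n-b)\,\|V_a^Tu_l\|^2-b_a\bigl(1-\|V^Tu_l\|^2\bigr)\Bigr].
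\]
One trial therefore takes $b$ mat--vecs, $O(nb^2)$ further operations, and $O(nb)$
storage.

\end{document}
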